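# Size-Independent Hoffman-Type Estimates in Sparse Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a symmetric matrix of order $n$ with a chordal sparsity pattern, spectral radius $\rho$, and Frobenius distance $r$ to the positive semidefinite cone. We prove that $X$ lies within Frobenius distance $12(\sqrt n\,\rho\,r)^{1/2}$ of a positive semidefinite matrix with the same pattern. Once both distances are divided by $\sqrt n$, this estimate depends neither on $n$ nor on the pattern, and its exponent is optimal. We also find the optimal exponents for banded, lattice and minor-free patterns. A class of patterns closed under subgraphs admits such an estimate, with some positive exponent, if and only if it has strongly sublinear separators.

**Key words:** Hoffman-type estimates; Chordal graphs; Matrix nearness problems; Graph separators; Semidefinite programming

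## 1. Introduction and preliminary results

Hoffman's theorem [11] bounds the distance to a polyhedron by a multiple of the violation of its defining inequalities. Semidefinite counterparts are given in [3, 8, 12, 18]. Azé and Hiriart-Urruty [3] asked for the optimal constants. For the semidefinite cone of order $n$, with the most violated eigenvalue as residual, they obtained $\sqrt n$. They also noted that this loss disappears when all violated eigenvalues are used, since their Euclidean norm *is* the distance to the cone.

That exact formula relies on a spectral projection, which destroys sparsity. The matrices of large semidefinite programs are sparse, and a repaired matrix should keep its zeros. We therefore ask:

*Is a sparse matrix that is close to the semidefinite cone also close to a sparse semidefinite matrix, uniformly in its size?*

The main case is that of *chordal* patterns, in which every cycle of length at least four has a chord. These are the patterns for which Cholesky factorization can be done without fill-in, and for which the clique decomposition and completion theorems hold [1, 10, 20].

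Algorithms for the sparse nearness problem are studied in [19]. Explicit error bounds for general semidefinite systems, and their tightness as $n$ grows, are studied in [16]. The comparison in [4] concerns the dual, completable cones of nonchordal graphs. To our knowledge, no size-independent estimate was known for the class of chordal patterns.

We use the following notations. The inner product of matrices is $\langle A,B\rangle=\operatorname{tr}A^TB$, with Frobenius norm $\|\cdot\|$ and distance $d$. The spectral norm is $\rho(\cdot)$, and $|\cdot|$ is the Euclidean norm of vectors. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. A symmetric matrix is split as $X=X^+-X^-$ into its positive and negative parts, so that $\|X^-\|$ is its distance to the semidefinite cone. For a graph $G$ on $\{1,\dots,n\}$, let

$$\mathscr S(G)=\{X=X^T: X_{ij}=0\text{ if } i\ne j\text{ are not adjacent}\},\qquad \mathscr K(G)=\{X\in\mathscr S(G):X\succeq0\},$$

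and let $Y_G$ be the orthogonal projection of $Y$ on $\mathscr S(G)$.

Our main result (Theorem 2.1) is that, for every chordal $G$, every $X\in\mathscr S(G)$ and every $\varepsilon>0$,

$$d(X+\varepsilon I,\mathscr K(G))\le 24\Big(1+\frac{\rho(X)}{\varepsilon}\Big)\|X^-\|.$$

The order, the clique sizes and the degrees do not appear. It follows that if $\rho(X)\le1$ and the eigenvalues of $X^-$ have root mean square $\delta$, then a correction within the pattern, whose eigenvalues have root mean square at most $12\sqrt\delta$, makes $X$ semidefinite. Section 3 treats nonchordal patterns, and Section 4 treats linear matrix inequalities.

Within $\mathscr S(G)$, the cone $\mathscr K(G)$ is dual to $\{Y_G:Y\succeq0\}$, which is closed because $\operatorname{tr}Y_G=\operatorname{tr}Y$. Hence

$$d(X,\mathscr K(G))=\max\{-\langle X,Y\rangle: Y\succeq0,\ \|Y_G\|\le1\}\quad\text{for all }X\in\mathscr S(G).\tag{1}$$

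The next lemma combines a matrix form of the IMS localization formula (see [17]) with the block inequality used by Ando and Lin [2].

**LEMMA 1.1.** *Partition the vertices of $G$ into cliques. Let $T\succeq0$ have unit diagonal and, for this partition, at most $N$ nonzero blocks in each block row. Then*

$$d(X,\mathscr K(G))\le\|X-X\circ T\|+\sqrt N\,\|X^-\|\quad\text{for all }X\in\mathscr S(G).\tag{2}$$

*Proof.* Let $Y=VV^T$ with $\|Y_G\|\le1$. Its blocks satisfy

$$\|Y_{ab}\|^2=\langle V_a^TV_a,V_b^TV_b\rangle\le\tfrac12(\|Y_{aa}\|^2+\|Y_{bb}\|^2).$$

Since $|T_{ij}|\le1$, we get $\|T\circ Y\|^2\le N\sum_a\|Y_{aa}\|^2\le N$. As $T\circ Y\succeq0$,

$$-\langle X\circ T,Y\rangle=-\langle X,T\circ Y\rangle\le\sqrt N\|X^-\|.$$

Now apply (1) to $X\circ T$. □

We first determine what a Lipschitz estimate can achieve. Let $\alpha(G)$ be the largest size of a stable set of $G$.

**THEOREM 1.1.** *If $G$ is connected and perfect (for instance chordal or bipartite), then*

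$$d(X,\mathscr K(G))\le\sqrt{\alpha(G)}\,\|X^-\|\quad\text{for all }X\in\mathscr S(G),$$

*and this constant is optimal.*

*Proof.* A perfect graph can be partitioned into $\alpha(G)$ cliques, so (2) with $T=J$ gives the estimate.

For optimality, let $y$ have positive entries, let $Y=yy^T$, and define $\Lambda$ by

$$u^T\Lambda u=\sum_{\text{edges }ij}(u_i/y_i-u_j/y_j)^2.$$

Then $\Lambda\in\mathscr K(G)$ has kernel $\mathbb Ry$. For $X_t=\Lambda-tY_G$, formula (1) gives $d(X_t,\mathscr K(G))\ge t\|Y_G\|$. As $t\downarrow0$, first-order perturbation of the simple eigenvalue $0$ gives

$$\|X_t^-\|=t\|Y_G\|^2/|y|^2+O(t^2).$$

Any valid constant is therefore at least $|y|^2/\|Y_G\|$. This ratio tends to $\sqrt{\alpha(G)}$ as $y$ tends to the indicator vector of a largest stable set. □

**REMARK 1.1.** The ratio $\|Y\|^2/\|Y_G\|^2$ is studied in [6], in connection with the Motzkin–Straus formula. Theorem 1.1 shows that the Lipschitz constant has order $\sqrt n$ even for tridiagonal matrices. A size-independent estimate must therefore take another form.

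## 2. Optimal Hoffman-type estimates for chordal patterns

**THEOREM 2.1.** *Let $G$ be a chordal graph with $n$ vertices, and let $X\in\mathscr S(G)$. Then*

$$d(X+\varepsilon I,\mathscr K(G))\le24\Big(1+\frac{\rho(X)}\varepsilon\Big)\|X^-\|\quad\text{for all }\varepsilon>0,\tag{3}$$

$$d(X,\mathscr K(G))\le12\,\big(\sqrt n\,\rho(X)\big)^{1/2}\,\|X^-\|^{1/2}.\tag{4}$$

The proof has two steps. We first find a sparse correction with small trace, which may still have a large Frobenius norm. We then use it to construct an approximate Cholesky factor of $X+\varepsilon I$.

We need some standard facts on chordal graphs [20]. Number the vertices so that, for each $a$, the set $S_a$ of neighbours larger than $a$ is a clique. If $S_a\neq\emptyset$, its least element $b$ is the *parent* of $a$, and $S_a\subset\{b\}\cup S_b$. This defines a rooted forest. Let $D_a$ consist of $a$ and its descendants. For a vertex set $D$, let $\partial D$ be the set of vertices outside $D$ with a neighbour in $D$. Iterating the inclusion above shows that the larger end of each edge is an ancestor of the smaller end, and that

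$$\partial D_a\subset S_a.\tag{5}$$

### 2.1. A CORRECTION WITH SMALL TRACE

**PROPOSITION 2.1.** *Let $G$ be chordal, $X\in\mathscr S(G)$ and $\varepsilon>0$. There exists $E\in\mathscr K(G)$ such that*

$$X+\varepsilon I+E\succeq0,\qquad\operatorname{tr}E\le\frac{4\rho(X)}\varepsilon\operatorname{tr}X^-.$$

*Proof.* Set $\tau=\rho(X)/\varepsilon$. We may assume $\tau\ge1$, since otherwise $E=0$ works.

Minimize $\operatorname{tr}E$, subject to $X+\varepsilon I+E\succeq0$, over all sums $E$ of positive semidefinite matrices supported on cliques. This program is strictly feasible and attains its minimum. By duality, it suffices to prove

$$-\langle X,Y\rangle\le\varepsilon\operatorname{tr}Y+4\tau\operatorname{tr}X^-\tag{6}$$

whenever $Y\succeq0$ and $Y_{CC}\preceq I$ for every clique $C$.

*A family of vertex sets.* For each vertex $a$, list its children as $b_1,\dots,b_k$. Let $\mathscr D$ consist of all the sets $D_a$ and all the unions $D_{b_1}\cup\dots\cup D_{b_l}$ with $2\le l\le k$. This family has three properties.

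(i) Any two members are nested or disjoint.

(ii) Each member is a disjoint union of at most two parts, each a singleton or a smaller member.

(iii) For $D\in\mathscr D$, the set $\partial D$ is contained in a clique and meets no member disjoint from $D$.

For (iii), the clique is $\{a\}\cup S_a$, by (5). Moreover, each vertex of $\partial D$ has a descendant in $D$, and members of $\mathscr D$ are closed under taking descendants.

*A decomposition of $Y$.* Write $Y=VV^T$. Let $V_D$ denote $V$ with its rows outside $D$ set to zero. We visit the members $D$ of $\mathscr D$ in order of nondecreasing cardinality, modifying $V$ as we go.

As long as $V_D$ has a singular value $\sigma$ with $\sigma^2>\tau$, choose a corresponding unit right singular vector $\xi$ and perform the step

$$p:=V_D\xi,\qquad s:=V_{\partial D}\,\xi,\qquad V\leftarrow V-p\xi^T.$$

When $D$ is a whole tree of the forest, do this for all $\sigma>0$.

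A step multiplies the rows in $D$ by the projection $I-\xi\xi^T$ and lowers the rank of $V_D$. So the process terminates, with $V=0$. We make three observations.

First, $|p|^2\le2\tau$ at every step. Indeed, when the turn of $D$ comes, each of its parts has squared spectral norm at most $\tau$. For a singleton this holds because $Y_{ii}\le1$. For a smaller member it was arranged earlier, and later steps cannot increase that norm.

Second, $|s|^2\le|p|^2/\tau$. By (i) and (iii), the rows in $\partial D$ have not yet been modified and lie in a clique, so $|s|\le1$. Either $|p|^2>\tau$, or $D$ is a whole tree and $s=0$.

Third, the vectors $p$ are mutually orthogonal. Just after a step we have $p^TV=0$, because $V_D^TV_D\xi=|p|^2\xi$ held before it. A later step concerns a set $D'$ that contains $D$ or is disjoint from it. In the first case $p^Tp'=p^TV\xi'=0$, and in the second the supports are disjoint. In both cases the identity $p^TV=0$ is preserved.

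The first and third observations give $\sum pp^T\preceq2\tau I$, the sum being taken over all steps.

*The estimate.* With $v=V\xi$, a step lowers $VV^T$ by $vv^T-(v-p)(v-p)^T$. It therefore lowers the trace by $|p|^2$, so that $\sum|p|^2=\operatorname{tr}Y$. Since $X\in\mathscr S(G)$, it lowers $\langle X,VV^T\rangle$ by

$$\begin{aligned}p^TXp+2p^TXs&=(p+s)^TX(p+s)-s^TXs\\&\ge-2p^TX^-p-s^T(2X^-+X)s\\&\ge-2p^TX^-p-\varepsilon|p|^2.\end{aligned}$$

The last line uses $2X^-+X\preceq\rho(X)I$ and the second observation. Summing over the steps gives (6). □

Adding $\varepsilon I$ to $E$ and optimizing $\varepsilon$ gives an estimate in the trace norm.

**COROLLARY 2.1.** *If $G$ is chordal and $X\in\mathscr S(G)$, there exists $E\in\mathscr K(G)$ with $X+E\succeq0$ and $\operatorname{tr}E\le4\,(n\,\rho(X)\operatorname{tr}X^-)^{1/2}$.*

### 2.2. FROM THE TRACE TO THE FROBENIUS NORM

The treatment of triangular parts in the next proof follows the classical arguments for triangular truncation in Schatten classes [9].

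**PROPOSITION 2.2.** *Let $G$ be chordal and let $A\in\mathscr S(G)$ satisfy $\rho(A)\le m$. Suppose that $E\in\mathscr K(G)$ and $A+E\succeq\eta I$ with $\eta>0$. Then*

$$d(A,\mathscr K(G))\le5\sqrt{m\operatorname{tr}E}+\frac{3m}\eta\|A^-\|.$$

*Proof.* Put $Z=A+2E$. Then $Z\succeq\eta I$, $Z\succeq A$ and $Z\succeq E$. The last inequality gives

$$0\preceq EZ^{-1}E\preceq E.\tag{7}$$

*The factor.* Let $W$ be upper triangular with $W^TZW=I$. Then $WW^T=Z^{-1}$, and $ZW$ is lower triangular. Thus column $a$ of $W$ is obtained by solving a system with the leading $a\times a$ block of $Z$, whose right-hand side is a multiple of $e_a$. By (5), that block has no entries joining $D_a$ to its other indices. Hence column $a$ of $W$ is supported in $D_a$.

Write

$$F:=AW=L+U,$$

with $L$ lower triangular and $U$ strictly upper triangular. Column $a$ of $F$ is supported in $D_a\cup S_a$, so column $a$ of $L$ is supported in the clique $\{a\}\cup S_a$. Therefore $LL^T\in\mathscr K(G)$.

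Since $F=ZW-2EW$, the matrix $U$ is the strictly upper part of $-2EW$. By (7),

$$\|U\|^2\le4\operatorname{tr}(EZ^{-1}E)\le4\operatorname{tr}E.\tag{8}$$

We shall compare both $A$ and $LL^T$ with $M:=FF^T=AZ^{-1}A$.

*The large eigenvalues of $M$.* Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $A^-$. On an invariant subspace of codimension $j-1$, the spectrum of $A$ lies in $[-\nu_j,m]$. For $u$ in that subspace,

$$u^TA^2u\le(m-\nu_j)\,u^TAu+m\nu_j|u|^2\le\Big(m+\frac{m\nu_j}\eta\Big)u^TZu.$$

The matrices $M$ and $F^TF=W^TA^2W$ have the same eigenvalues. By the Courant–Fischer theorem, the $j$-th largest is at most $m+m\nu_j/\eta$. Thus

$$\kappa:=\|(M-mI)^+\|=\|(F^TF-mI)^+\|\le\frac m\eta\|A^-\|.\tag{9}$$

*Comparison with $A$.* We have $R:=M-A=4EZ^{-1}E-2E$. By (7), $-2E\preceq R\preceq2E$, so the trace norm of $R$ is at most $2\operatorname{tr}E$. Also, $R-(M-mI)^+$ has spectral norm at most $2m$. Taking the inner product with $R$ gives $\|R\|^2\le\kappa\|R\|+4m\operatorname{tr}E$, whence

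$$\|M-A\|\le\kappa+2\sqrt{m\operatorname{tr}E}.\tag{10}$$

*Comparison with $LL^T$.* Put $\beta=\|FU^T\|$. The matrix $LU^T$ is strictly lower triangular, and

$$UU^T=FU^T-LU^T,\qquad M-LL^T=UF^T+LU^T.$$

Both left-hand sides are symmetric. On and above the diagonal they agree with $FU^T$ and $UF^T$, respectively. Each therefore has norm at most $\sqrt2\beta$. Using (8) and (9),

$$\beta^2=\langle F^TF,U^TU\rangle\le m\|U\|^2+\kappa\|UU^T\|\le4m\operatorname{tr}E+\sqrt2\,\kappa\beta.$$

So $\beta\le2\sqrt{m\operatorname{tr}E}+\sqrt2\kappa$. Together with (10), this yields

$$\|A-LL^T\|\le(2+2\sqrt2)\sqrt{m\operatorname{tr}E}+3\kappa,$$

and (9) completes the proof. □

*Proof of Theorem 2.1.* Put $r=\|X^-\|$, $\rho=\rho(X)$, $t=\varepsilon/3$ and $m=\rho+\varepsilon$. Since $(\nu-t)^+\le\nu^2/(4t)$, we have $\operatorname{tr}(X+tI)^-\le r^2/(4t)$.

Proposition 2.1, applied to $X+tI$ with shift $t$, gives $E\in\mathscr K(G)$ such that

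$$X+2tI+E\succeq0,\qquad\operatorname{tr}E\le mr^2/t^2.$$

Apply Proposition 2.2 with $A=X+3tI$ and $\eta=t$. As $\|A^-\|\le r$, we obtain $d(A,\mathscr K(G))\le8mr/t$, which is (3).

For (4), assume $r>0$ and put $\zeta=(r/(\sqrt n\rho))^{1/2}$. Taking $\varepsilon=5\rho\zeta$ in (3) gives

$$d(X,\mathscr K(G))\le\varepsilon\sqrt n+24(1+\rho/\varepsilon)r\le\sqrt n\,\rho\,(10\zeta+24\zeta^2).$$

This proves (4) if $\zeta\le1/12$. Otherwise (4) follows from $d(X,\mathscr K(G))\le\|X\|\le\sqrt n\rho$. □

**REMARK 2.1.** The approximant $LL^T$ is a sum of rank-one matrices supported on cliques. Theorem 2.1 is thus a stable version of the clique decomposition theorem of [1].

### 2.3. OPTIMALITY

The first example shows that the exponent in (4) and the order $1/\varepsilon$ in (3) are optimal, already for trees.

**EXAMPLE 2.1.** Let $G$ be the complete binary tree of depth $h\ge1$ with root $o$, so that $n<2^{h+1}$. For a vertex $i$ at level $\ell$, set $y_i=((2/3)^\ell+2^{-h/2})^{1/2}$. Give weight $c_{ij}=(2/3)^\ell$ to each edge between levels $\ell-1$ and $\ell$. With $\phi_i=u_i/y_i$, define $X\in\mathscr S(G)$ by

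$$u^TXu=Q-\tfrac14\phi_o^2,\qquad Q=\sum_{\text{edges }ij}c_{ij}(\phi_i-\phi_j)^2.$$

Since $c_{ij}\le\min(y_i^2,y_j^2)$, we have $\rho(X)\le6$. Also, $X$ has at most one negative eigenvalue.

If $\bar\phi_\ell$ is the mean of $\phi$ on level $\ell$, then

$$Q\ge\sum_{\ell=1}^h(4/3)^\ell(\bar\phi_\ell-\bar\phi_{\ell-1})^2,\qquad|u|^2\ge2^{h/2}\bar\phi_h^2.$$

The Cauchy–Schwarz inequality gives $\phi_o^2\le4(Q+2^{-h/2}|u|^2)$. Hence $\|X^-\|\le2^{-h/2}\le\sqrt{2/n}$.

On the other hand, $Y=yy^T$ satisfies $\langle X,Y\rangle=-1/4$ and $\|Y_G\|^2\le4\sum y_i^4\le88$. By (1), $d(X,\mathscr K(G))\ge1/40$.

Thus (4) is attained up to an absolute factor, while $(\sqrt n\rho(X))^{1-\theta}\|X^-\|^\theta\to0$ for every $\theta\in(1/2,1]$. Taking $\varepsilon=1/(80\sqrt n)$ shows that (3) is also attained up to an absolute factor.

The second example shows that $\sqrt n\rho(X)$ cannot be replaced by $\|X\|$ in (4), whatever the positive exponent.

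**EXAMPLE 2.2.** Let $p$ be prime, and let $H$ be the plane–point incidence matrix of the projective three-space over $\mathbb F_p$. Its order is $p^3+p^2+p+1$, and $HH^T=p^2I+(p+1)J$. Set

$$X=\begin{pmatrix}pI&H\\H^T&pI\end{pmatrix}.$$

Let $G$ be the incidence graph together with all edges between points. This graph is chordal. We have $\|X^-\|=p^2+1$ and, as $p\to\infty$, $\|X\|\sim2p^{5/2}$.

Take $Y=yy^T$, with $y=\sqrt p$ on planes and $y=-1$ on points. Then $\langle X,Y\rangle\sim-2p^{11/2}$ and $\|Y_G\|^2\sim3p^6$. By (1), $d(X,\mathscr K(G))\ge(1/\sqrt3-o(1))\|X\|$, although $\|X^-\|/\|X\|\to0$.

## 3. Hoffman-type estimates for other patterns

Call $\theta\in(0,1)$ *admissible* for a class of graphs if there is a constant $C$ such that

$$d(X,\mathscr K(G))\le C\big(\sqrt n\,\rho(X)\big)^{1-\theta}\|X^-\|^\theta\tag{11}$$

for every $G$ in the class and every $X\in\mathscr S(G)$, where $n$ is the number of vertices. In the upper estimates below we may assume $X^-\ne0$.

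Laplacians provide obstructions. Let $G$ be connected, with maximum degree $\Delta$, Laplacian $\Lambda$, and second smallest Laplacian eigenvalue $\lambda$. For $X=\Lambda-\lambda I$, taking $Y$ proportional to $J$ in (1) gives

$$\rho(X)\le2\Delta,\qquad\|X^-\|=\lambda,\qquad d(X,\mathscr K(G))\ge\lambda\sqrt{n/(\Delta+1)}.\tag{12}$$

In particular, cubic expanders have no admissible exponent.

### 3.1. BANDED AND LATTICE PATTERNS

**THEOREM 3.1.** *Suppose that the vertices of $G$ are partitioned into cliques $P_z$, $z\in\mathbb Z^q$, possibly empty, and that adjacent vertices lie in cliques whose indices differ by at most one in each coordinate. Then*

$$d(X,\mathscr K(G))\le C_q\,\|X\|^{q/(q+4)}\|X^-\|^{4/(q+4)}\quad\text{for all }X\in\mathscr S(G).$$

*No exponent larger than $4/(q+4)$ is admissible for this class.*

For $q=1$ this gives the exponent $4/5$ for banded matrices, with a constant independent of the bandwidth. In a related spirit, Damanik and Remling [7] estimate potentials from negative eigenvalues for one-dimensional Schrödinger operators.

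*Proof.* For an integer $\ell\ge1$, let $g(u)=\sqrt{2/(\ell+1)}\sin(\pi u/(\ell+1))$ on $\{1,\dots,\ell\}$, and let $g=0$ on the other integers. The function $f(t)=\sum_ug(u)g(u+t)$ is positive definite and vanishes for $|t|\ge\ell$. It satisfies $f(0)=1$ and $f(\pm1)=\cos(\pi/(\ell+1))$.

For $i\in P_z$ and $j\in P_w$, put $T_{ij}=\prod_kf(z_k-w_k)$. On edges, $0\le1-T_{ij}\le5q/\ell^2$. Lemma 1.1 gives

$$d(X,\mathscr K(G))\le5q\ell^{-2}\|X\|+(2\ell)^{q/2}\|X^-\|.$$

Choose $\ell=\lceil(\|X\|/\|X^-\|)^{2/(q+4)}\rceil$.

For the grid $\{1,\dots,\ell\}^q$ we have $n=\ell^q$, and $\lambda$ has order $\ell^{-2}$. Then (11) and (12) force $2(1-\theta)\ge q\theta/2$, that is, $\theta\le4/(q+4)$. □

### 3.2. PATTERNS WITH AN EXCLUDED MINOR

**THEOREM 3.2.** *For each $t\ge3$, the largest admissible exponent for the graphs without a $K_t$ minor is $1/2$. The same is true for planar graphs.*

*Proof.* Example 2.1 excludes larger exponents. To prove admissibility we use two known results. Given vertex weights $\omega_i\ge0$, let $d_\omega$ be the shortest-path semimetric with edge lengths $\omega_i+\omega_j$. If $G$ has no $K_t$ minor, then:

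(a) For each integer $N\ge2$, there are weights with $\sum\omega_i^2\le C_tn/N$ such that every set of $d_\omega$-diameter at most $2$ has fewer than $N$ vertices. These are the spreading weights of Kelner, Lee, Price and Teng [13, Theorem 2.4 and Sections 3–4], rescaled. For bounded $N$, constant weights suffice.

(b) There is a random partition into parts of $d_\omega$-diameter at most $1$ such that each vertex, with probability at least $1/2$, has distance at least $b_t>0$ from the complement of its part. This is the padded form of the Klein–Plotkin–Rao theorem [14].

Let $g_i$ be the random vector, indexed by the parts $P$, with coordinates $\min\{1,d_\omega(i,P^c)/b_t\}$. Only the part containing $i$ can give a nonzero coordinate. Therefore $\mathbb E|g_i|^2\ge1/2$ and, on edges,

$$\mathbb E|g_i-g_j|^2\le2(\omega_i+\omega_j)^2/b_t^2.$$

Let $T$ be the Gram matrix of the $g_i$ after normalization in $L^2$. Its entries lie in $[0,1]$, and $1-T_{ij}\le2(\omega_i+\omega_j)^2/b_t^2$ on edges. Since $T_{ij}=0$ when $d_\omega(i,j)>1$, each row has fewer than $N$ nonzero entries.

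Every row of $X$ has Euclidean norm at most $\rho(X)$, so

$$\|X-X\circ T\|^2\le\sum_{i,j}X_{ij}^2(1-T_{ij})\le8b_t^{-2}\rho(X)^2\,C_tn/N.$$

Apply Lemma 1.1 with singleton cliques and $N=1+\lceil\sqrt n\rho(X)/\|X^-\|\rceil$. □

### 3.3. THE CLASSES THAT ADMIT AN ESTIMATE

A *separator* of a graph with $n$ vertices is a vertex set whose removal leaves components with at most $2n/3$ vertices. A class has *strongly sublinear separators* if its members have separators of size $O(n^{1-\delta})$ for some $\delta\in(0,1)$.

**THEOREM 3.3.** *A class closed under subgraphs has an admissible exponent if and only if it has strongly sublinear separators. More precisely:*

*(a) if it has separators of size $O(n^{1-\delta})$ with $0<\delta<1$, then $\delta/(1+\delta)$ is admissible;*

*(b) if $\theta$ is admissible, then it has separators of size $O(n^{1-\delta})$ whenever $0<\delta<\min\{1,\theta/(4-4\theta)\}$.*

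*Proof.* (a) Given $N\ge1$, remove separators recursively until all components have at most $N$ vertices. When a component with $k$ vertices is split, charge $O(k^{-\delta})$ to each of its vertices. The successive components containing a given vertex shrink geometrically, so $O(nN^{-\delta})$ vertices are removed in total.

Set $T_{ij}=1$ if $i=j$ or if $i$ and $j$ lie in the same remaining component, and $T_{ij}=0$ otherwise. Then $X-X\circ T$ is supported on the removed rows and columns. Lemma 1.1 gives

$$d(X,\mathscr K(G))\le C\sqrt n\,\rho(X)N^{-\delta/2}+\sqrt N\|X^-\|.$$

Choose $N=(\sqrt n\rho(X)/\|X^-\|)^{2/(1+\delta)}$.

(b) Fix $\delta'$ with $\delta<\delta'<\min\{1,\theta/(4-4\theta)\}$. Consider a member of the class with $k\ge2$ vertices and maximum degree at most three. By (11) and (12), $\lambda=O(k^{-2\delta'})$; for a disconnected graph this is trivial.

The discrete Cheeger inequality [15] provides a nonempty set of $j\le k/2$ vertices with at most $\sqrt{6\lambda}\,j$ edges leaving it. Split off such sets repeatedly, applying the same argument to the remaining subgraph, until at most $2k/3$ vertices remain. This cuts $O(k^{1-\delta'})$ edges and so gives a separator of that size. By recursive dissection, these members of the class have treewidth $O(k^{1-\delta'})$.

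Chekuri and Chuzhoy [5] proved that a graph of treewidth $w$ has a topological minor of maximum degree three and treewidth $\Omega(w/\operatorname{polylog}w)$. The corresponding subdivision is a subgraph, so it belongs to the class. Hence every member with $n$ vertices has treewidth $O(n^{1-\delta})$. Finally, a graph of treewidth $w$ has a separator with at most $w+1$ vertices. □

**REMARK 3.1.** Forests show that (a) is sharp as $\delta\to1$. For subgraphs of $\mathbb Z^q$, Theorem 3.1 gives $\theta/(4-4\theta)=1/q$, which is their separator exponent. Theorem 2.1 does not follow from Theorem 3.3, since chordal graphs include all complete graphs.

## 4. Hoffman-type estimates in semidefinite inequality constraints

Let $B,A_1,\dots,A_k\in\mathscr S(G)$, and put

$$\mathscr A(x)=\sum_jx_jA_j,\qquad X(x)=B-\mathscr A(x),\qquad\mathscr F=\{x\in\mathbb R^k:X(x)\succeq0\}.$$

The number $d(X(x),\mathscr K(G))$ is the least norm of a perturbation of $B$, within the pattern, that makes $x$ feasible. Sections 2 and 3 bound this backward error without any constraint qualification.

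To estimate the distance to $\mathscr F$, we assume that

$$\|Y_G\|\le\gamma\,|\mathscr A^T(Y)|\quad\text{for all }Y\succeq0.\tag{13}$$

By compactness and separation, such a $\gamma$ exists exactly when $\mathscr A(x_0)\prec0$ for some $x_0$. This is the assumption of Deng and Hu [8]. The constant $\gamma$ involves only the entries of $Y$ on the pattern.

**THEOREM 4.1.** *Under (13), we have $d(x,\mathscr F)\le\gamma\,d(X(x),\mathscr K(G))$ for all $x$. In particular, if $G$ is chordal,*

$$d(x,\mathscr F)\le12\gamma\,\big(\sqrt n\,\rho(X(x))\,\|X(x)^-\|\big)^{1/2}\quad\text{for all }x\in\mathbb R^k.$$

*If $G$ has no $K_t$ minor, the same holds with a constant depending only on $t$ in place of $12$.*

*Proof.* The problem $\min\{|u|:\mathscr A(u)\preceq X(x)\}$ is strictly feasible. By duality,

$$d(x,\mathscr F)=\max\{-\langle X(x),Y\rangle:Y\succeq0,\ |\mathscr A^T(Y)|\le1\}.$$

Use (13) and (1), then Theorem 2.1 or Theorem 3.2. □

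The multipliers of a sparse semidefinite program enter its dual only through $Y_G$, yet $\|Y\|$ can be much larger than $\|Y_G\|$. For chordal patterns, the dual form of (3) replaces $Y$ by a matrix of controlled norm that has nearly the same effect on the data. It is a quantitative complement to the completion theorem of [10].

**COROLLARY 4.1.** *Let $G$ be chordal, $Y\succeq0$ and $\varepsilon>0$. There exists $Y'\succeq0$ such that $\|Y'\|\le24(1+1/\varepsilon)\|Y_G\|$ and*

$$|\langle X,Y-Y'\rangle|\le\varepsilon\,\rho(X)\operatorname{tr}Y\quad\text{for all }X\in\mathscr S(G).$$

*Proof.* Put $c=24(1+1/\varepsilon)\|Y_G\|$. For $X\in\mathscr S(G)$ with $\rho(X)\le1$, formulas (1) and (3) give

$$-\langle X+\varepsilon I,Y\rangle\le c\|X^-\|=\max\{-\langle X,Y'\rangle:Y'\succeq0,\ \|Y'\|\le c\}.$$

By the minimax theorem, a single such $Y'$ satisfies $\langle X,Y'-Y\rangle\le\varepsilon\operatorname{tr}Y$ for all these $X$. Replace $X$ by $-X$ and rescale. □

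**EXAMPLE 4.1.** Let $\mathscr F=\{x:B+\operatorname{Diag}(x)\succeq0\}$. This is the set of diagonal convexifications of a quadratic form, and also the dual feasible set of the max-cut relaxation. If $G$ has maximum degree $\Delta$, then $Y_{ij}^2\le Y_{ii}Y_{jj}$ gives (13) with $\gamma=\sqrt{\Delta+1}$.

Suppose that $G$ is chordal or planar, that $\Delta$ and $\rho(X(x))$ are bounded, and that $X(x)$ has $j$ negative eigenvalues. Theorem 4.1 gives $d(x,\mathscr F)=O((nj)^{1/4})$. The estimate based on the extreme eigenvalue is $\sqrt n\,|\lambda_{\min}(X(x))|$, which can have order $\sqrt n$ even when $j=1$.

## References

[1] Agler, J., Helton, J.W., McCullough, S. and Rodman, L. (1988), Positive Semidefinite Matrices with a Given Sparsity Pattern, *Linear Algebra Appl.* 107, 101–149.

[2] Ando, T. and Lin, M. (2015), Proof of a Conjectured Lower Bound on the Chromatic Number of a Graph, *Linear Algebra Appl.* 485, 480–484.

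[3] Azé, D. and Hiriart-Urruty, J.-B. (2002), Optimal Hoffman-Type Estimates in Eigenvalue and Semidefinite Inequality Constraints, *J. Global Optim.* 24, 133–147.

[4] Blekherman, G. and Shu, K. (2020), Sums of Squares and Sparse Semidefinite Programming, arXiv:2010.11311.

[5] Chekuri, C. and Chuzhoy, J. (2015), Degree-3 Treewidth Sparsifiers, *Proc. 26th ACM–SIAM Symposium on Discrete Algorithms*, 242–255.

[6] Coutinho, G., Spier, T.J. and Zhang, S. (2024), Conic Programming to Understand Sums of Squares of Eigenvalues of Graphs, arXiv:2411.08184.

[7] Damanik, D. and Remling, C. (2007), Schrödinger Operators with Many Bound States, *Duke Math. J.* 136, 51–80.

[8] Deng, S. and Hu, H. (1999), Computable Error Bounds for Semidefinite Programming, *J. Global Optim.* 14, 105–115.

[9] Gohberg, I.C. and Krein, M.G. (1970), *Theory and Applications of Volterra Operators in Hilbert Space*, American Mathematical Society, Providence.

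[10] Grone, R., Johnson, C.R., Sá, E.M. and Wolkowicz, H. (1984), Positive Definite Completions of Partial Hermitian Matrices, *Linear Algebra Appl.* 58, 109–124.

[11] Hoffman, A.J. (1952), On Approximate Solutions of Systems of Linear Inequalities, *J. Res. Nat. Bur. Stand.* 49, 263–265.

[12] Jourani, A. and Ye, J.J. (2005), Error Bounds for Eigenvalue and Semidefinite Matrix Inequality Systems, *Math. Program.* 104, 525–540.

[13] Kelner, J.A., Lee, J.R., Price, G.N. and Teng, S.-H. (2011), Metric Uniformization and Spectral Bounds for Graphs, *Geom. Funct. Anal.* 21, 1117–1143; arXiv:1008.3594.

[14] Klein, P., Plotkin, S.A. and Rao, S. (1993), Excluded Minors, Network Decomposition, and Multicommodity Flow, *Proc. 25th ACM Symposium on Theory of Computing*, 682–690. For the padded form, see Rao, S. (1999), *Proc. 15th Symposium on Computational Geometry*, 300–306.

[15] Mohar, B. (1989), Isoperimetric Numbers of Graphs, *J. Combin. Theory Ser. B* 47, 274–291.

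[16] Nishijima, M., Li, G. and Lourenço, B.F. (2026), Radial-Type Error Bounds for Semidefinite Feasibility Problems without Strict Feasibility: Qualitative Estimates and Asymptotic Tightness, arXiv:2608.09013.

[17] Simon, B. (1983), Semiclassical Analysis of Low Lying Eigenvalues I, *Ann. Inst. H. Poincaré Sect. A* 38, 295–308.

[18] Sturm, J.F. (2000), Error Bounds for Linear Matrix Inequalities, *SIAM J. Optim.* 10, 1228–1248.

[19] Sun, Y. and Vandenberghe, L. (2015), Decomposition Methods for Sparse Matrix Nearness Problems, *SIAM J. Matrix Anal. Appl.* 36, 1691–1717.

[20] Vandenberghe, L. and Andersen, M.S. (2015), Chordal Graphs and Semidefinite Optimization, *Found. Trends Optim.* 1, 241–433.
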